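# Optimal trade-off between measurements, readout degree and shots in an ideal parity-measured quantum reservoir with static inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Senanian et al. built a quantum reservoir computer (QRC) in which a microwave signal repeatedly displaces an oscillator whose parity is measured. They proved that central moments of unbounded order approximate every continuous function of a static signal's amplitude. They asked how the number of measurements, the order of the correlators and the number of shots trade against one another. We answer this question for their ideal, lossless model of the parity record, with Lipschitz targets on a fixed amplitude range. With $M$ parity measurements per shot, $N$ shots and a polynomial readout of degree $k\ge3$, the optimal worst-case root-mean-square error is of order

$$\frac1{kM^2}+\frac1{k\ln N}+\frac1{\sqrt N},$$

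uniformly in all three resources. Measurements beyond $M\approx\sqrt{\ln N}$ therefore gain at most a constant factor. At fixed $k\ge3$, a linear layer on central moments of order at most three attains this rate. The reservoir's features are indexed by sums of $k$ squares, so the two lowest degrees behave differently. A linear layer on the entire parity histogram is never universal. Means and covariances are universal, at a rate governed by the Landau–Ramanujan constant. Finally, central moments of a fixed order cannot approximate all phase-dependent targets, even when the device's qubit outcomes are included.

## Introduction

A QRC leaves its quantum dynamics fixed and trains only a classical readout. Its accuracy can be improved by running longer measurement trajectories, by computing higher correlators of the outcomes, or by collecting more shots. These choices spend coherence time, classical processing and signal duration, respectively. To design a reservoir, one needs to know how far each can substitute for the others.

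The analog reservoir of Senanian et al. [1] makes this question concrete. A static signal displaces an oscillator by $\beta$ in every round, and every round ends with a parity measurement. Appendix G of Ref. [1] shows that the trajectory probabilities span the functions $e^{-2a^2|\beta|^2}$, $0\le a\le M$. It also shows that central moments of order at most $k$ contain all polynomials of degree $k$ in $e^{-2|\beta|^2}$. Universality follows as $k\to\infty$, with exact expectation values. The experiment used $k=3$ and finitely many shots, and the authors left the trade-offs open.

Other work treats different parts of this problem. Universality and approximation bounds are known for families of reservoirs whose dynamics can be chosen to suit the target [2, 3]. For a fixed reservoir, sampling noise limits the capacity [4], and the eigentasks of Hu et al. [5] identify the functions that survive it. Recent analyses give finite-resolution dimensions [6], bounds for readouts of bounded norm [7], and capacities resolved by correlator order and shot number [8]. They express performance through spectra or covariances that must be evaluated for each device. To our knowledge, they do not give matching bounds jointly in $M$, $k$ and $N$.

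Here we prove such bounds for the reservoir of Ref. [1]. The lower bounds allow arbitrary weights, so they apply to every training method. They use the low-degree likelihood ratio [9, 10], evaluated at complex signal amplitudes. The upper bounds combine polynomial approximation with moment estimation, a familiar strategy in statistics [11]. Reaching the shot-noise limit requires an additional step that compresses the degree of a readout.

We also use two estimates of Müntz type. They adapt classical arguments [12–15], and we prove the forms that we need. The large coefficients that Müntz approximation can require were emphasized by Trefethen [16].

### Reservoir model and readouts

Fix $B>0$, and let the input amplitude be $b=|\beta|\in[0,B]$. A shot starts from vacuum and consists of $M$ rounds. Each round applies $D(\beta)$ and measures the parity. The record $\vec x\in\{0,1\}^M$ has probability

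$$\Pr[\vec x\,|\,\beta]=\big\|P_{x_M}D(\beta)\cdots P_{x_1}D(\beta)|0\rangle\big\|^2, \tag{1}$$

where $P_0$ and $P_1$ project onto even and odd photon numbers. We take $N\ge3$ independent shots and consider two classes of readout.

- A **degree-$k$ readout** is a sum of real functions, each depending on at most $k$ of the shots. This includes every polynomial of degree $k$ in the $2^M$ empirical trajectory frequencies.
- A **moment readout of order $k$** is an affine function of the empirical means and the empirical central moments of orders $2,\dots,k$, with repeated indices allowed. This is the readout of Ref. [1] before distant correlations are discarded. It has degree $k$.

A **target** is a 1-Lipschitz function $g$ with $|g|\le B$, defined on $[0,B]$ unless stated otherwise. The error of a readout $Y$ and the optimal worst-case error are

$$\operatorname{err}(Y,g)=\sup_{b}\big(\mathbb E_b[(Y-g(b))^2]\big)^{1/2},\qquad \mathcal E(M,k,N)=\sup_g\inf_Y\operatorname{err}(Y,g).$$

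The infimum runs over degree-$k$ readouts. Restricting it to moment readouts defines $\mathcal E_{\rm cm}$, so $\mathcal E\le\mathcal E_{\rm cm}\le B$. We call $\mathbb E_bY$ the **response** of $Y$. Throughout,

$$t=2b^2,\qquad \tau=2B^2,\qquad w=e^{-t},\qquad L=\min\{M^2,\ln N\}.$$

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $B$ unless indicated otherwise. Their values may change from line to line.

## Results

### Features are indexed by sums of squares

Define

$$V_{M,k}=\operatorname{span}\big\{w^{\,a_1^2+\dots+a_k^2}:\ a_1,\dots,a_k\in\{0,\dots,M\}\big\}.$$

**Theorem 1.** *The response of every degree-$k$ readout lies in $V_{M,k}$. The constant function, the exact means and the exact central moments of orders $2,\dots,k$ span $V_{M,k}$.*

The case $k=1$ is essentially in Ref. [1]. The proof is in Appendix A.

The theorem explains why there are three regimes. Squares are so sparse that their reciprocals have a finite sum. Sums of two squares have density zero, but their reciprocals have an infinite sum. Sums of three squares have positive density.

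### The trade-off for degree three and above

**Theorem 2.** *Uniformly over $M\ge1$, $k\ge3$ and $N\ge3$,*

$$\mathcal E(M,k,N)\asymp\frac1{k\min\{M^2,\ln N\}}+\frac1{\sqrt N}. \tag{2}$$

*The lower bound also holds for $k=1,2$. Third-order moment readouts satisfy $\mathcal E_{\rm cm}(M,3,N)\asymp1/L$.*

The lower bound is proved in Appendix B, and the upper bounds in Appendices C and D.

The moment order used in the experiment therefore suffices for universality in the amplitude, and the error initially falls as $M^{-2}$. This gain is expensive in shots. At any fixed $k\ge3$, worst-case error $\varepsilon$ requires, and is achieved with, $M=\Theta(\varepsilon^{-1/2})$ and $N=\exp\Theta(1/\varepsilon)$.

Suppose instead that $N$ is polynomial in $1/\varepsilon$ and at least $C\varepsilon^{-2}$. With one measurement per shot, the smallest sufficient degree is $\Theta(1/\varepsilon)$. With arbitrarily many, it is $\Theta\big(1/(\varepsilon\ln(1/\varepsilon))\big)$. On a polynomial shot budget, long parity trajectories thus save exactly a logarithmic factor in degree.

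### Histograms and covariances

**Theorem 3.** *(a) There are a target $g$ and a constant $c>0$ such that $\operatorname{err}(Y,g)\ge c$ for every $M$, every $N$ and every degree-one readout $Y$.*

*(b) Let $K=0.7642\ldots$ be the Landau–Ramanujan constant. As $L\to\infty$, both $\mathcal E(M,2,N)$ and $\mathcal E_{\rm cm}(M,2,N)$ equal*

$$\frac1L\exp\Big[\Big(\frac{B^2}{K}+o(1)\Big)\sqrt{\ln L}\,\Big]. \tag{3}$$

The proof is in Appendix C. Two is thus the smallest moment order that is universal for functions of the amplitude. The $O(M^2)$ means and covariances succeed where a linear layer on all $2^M$ trajectory frequencies fails. The difference comes from subtracting the means, which introduces products of outcomes from different shots.

### Including the qubit outcomes

The device also measures a qubit in each round. Write the parities as signs $s_j=(-1)^{x_j}$, with $s_0=1$. In the ideal static model of Ref. [1], the qubit outcome in round $j$ is the sign $s_{j-1}\xi_j$. The signs $\xi_j$ are independent of one another and of the parities. Depending on the round, the mean of $\xi_j$ is $\pm v_1$ or $\pm v_2$, where

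$$v_1=\sin(4|\alpha|\operatorname{Re}\beta),\qquad v_2=\sin(4|\alpha|\operatorname{Im}\beta), \tag{4}$$

and $\alpha\neq0$ is the control displacement. We now measure errors over the disc $|\beta|\le B$.

**Theorem 4.** *Consider moment readouts of order $k$ formed from all $2M$ outcomes of this model.*

*(a) For targets depending only on $|\beta|$, the optimal worst-case error is at least $c\max\{(kM)^{-2},(k\ln N)^{-1}\}$, with $c=c(B,\alpha)>0$. For each fixed $k\ge3$, it is therefore of order $1/L$.*

*(b) Let $D_k=(k+1)(k+2)/2$. There is a target on the disc for which every such readout has error at least $B\sin(\pi/(D_k+1))$, for all $M$ and $N$.*

The proof is in Appendix E. For $k=3$, the bound in (b) exceeds $0.28B$. For comparison, the zero readout has error at most $B$.

## Discussion

The universality theorem of Ref. [1] can be improved from unbounded moment order to order two, and no further. Equation (2) gives the best accuracy that polynomial processing of degree at least three can extract from the parity record. The saturation in $M$ has a simple physical origin. All parity measurements in a shot interrogate one conserved quadrature, so even an arbitrarily long trajectory reveals at most one Gaussian sample.

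Two consequences concern the choice of features. First, keeping only correlations within a bounded distance, as the experiment does, leaves $O(M)$ features at fixed order. Lemma 1(a) below then forces a worst-case error of order at least $1/M$. Distant correlations are necessary for the rate $M^{-2}$.

Second, the obstruction in Theorem 4 comes from using central moments of fixed order. Suppose that $4|\alpha|B<\pi/2$ and that the two quadratures alternate. Averaging the signs $\xi_j$ within one shot estimates $(v_1,v_2)$, and hence $\beta$, to accuracy $O(M^{-1/2})$. Evaluating $g$ at this estimate and averaging over shots is a linear layer on the histogram of the complete record. Increasing $M$ alone can therefore give universality, as Ref. [1] states, provided that one uses the qubit record and a different readout.

Our results assume static inputs, ideal operations and a fixed amplitude range. We have not optimized the constants, and we do not bound the number of training examples. For growing $k$, the readout that attains Eq. (2) is a polynomial in the sample means. We have not determined whether a linear layer on central moments attains Eq. (2) uniformly in $k$.

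## Methods

### Repeated measurements

Write $D(\beta)=e^{ibX}$, where the quadrature $X$ is standard normal in the vacuum. Parity reverses displacements, so

$$P_xD(\beta)P_y=\tfrac12\big[D(\beta)+(-1)^{x\oplus y}D(-\beta)\big]P_y .$$

Each round therefore multiplies the state by $\cos(bX)$ if the parity is unchanged, and by $i\sin(bX)$ otherwise. With $\theta=2bX\sim\mathcal N(0,2t)$, Eq. (1) becomes

$$\Pr[\vec x\,|\,\beta]=\mathbb E_\theta\prod_{j=1}^M\frac{1+s_{j-1}s_j\cos\theta}{2}. \tag{5}$$

This is the product formula of Ref. [1], written in the eigenbasis of $X$. Given $\theta$, the signs $s_{j-1}s_j$ are independent with mean $\cos\theta$.

Let $T_a(x)=\sum_jT_{a,j}x^j$ be the Chebyshev polynomials. Then

$$u_j:=\mathbb E s_j=\mathbb E\cos^j\theta,\qquad w^{a^2}=\mathbb E\cos a\theta=\sum_{j\le a}T_{a,j}u_j,\qquad \sum_j|T_{a,j}|\le3^a. \tag{6}$$

The last bound follows from the Chebyshev recurrence. Note that $u_0=1$ and $u_1=w$.

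### Polynomial approximation

Put $w=\cos\varphi$. The map $\varphi\mapsto b=(-\tfrac12\ln\cos\varphi)^{1/2}$ is Lipschitz on $[0,\arccos e^{-\tau}]$. A target therefore extends to an even, $2\pi$-periodic, $C$-Lipschitz function $G$ with $G(\varphi)=g(b)$.

Jackson's theorem approximates such a function within $C/n$ by an even trigonometric polynomial of degree $n$. Hence, for each $n\ge1$, there is a polynomial

$$p_n=\sum_{i=0}^nc_iT_i,\qquad |c_i|\le C,\qquad \sup_\varphi|p_n(\cos\varphi)-G(\varphi)|\le C/n. \tag{7}$$

We also use two standard facts.

- **Coefficient bound.** If a polynomial of degree at most $d$, where $d\ge1$, is bounded by 1 on an interval $I$, then its coefficients have absolute sum at most $C_I^{\,d}$. This follows from its Chebyshev expansion on $I$.
- **Two-constants theorem** [17]. Let $U\subset\mathbb C$ be a bounded domain, $J\subset U$ a nondegenerate closed segment, and $Q\subset U$ compact. There is $\omega\in(0,1)$ such that every bounded holomorphic $h$ on $U$ satisfies $\sup_Q|h|\le(\sup_J|h|)^\omega(\sup_U|h|)^{1-\omega}$.

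### Sums of squares

We use three classical theorems [18]. Every nonnegative integer is a sum of four squares (Lagrange). Every positive integer congruent to 1 modulo 4 is a sum of three squares (Legendre). The set $\mathcal S$ of sums of two squares has $(K+o(1))x/\sqrt{\ln x}$ elements up to $x$ (Landau).

Fix $\kappa>0$ and put $R=\lfloor d\,e^{-\kappa\sqrt{\ln d}}\rfloor$. As $d\to\infty$, partial summation gives

$$\sum_{\substack{\lambda\in\mathcal S\\R<\lambda\le d}}\frac1\lambda=(2K+o(1))\big(\sqrt{\ln d}-\sqrt{\ln R}\big)+o(1)\to K\kappa,\qquad R\sum_{\substack{\lambda\in\mathcal S\\ \lambda>R}}\frac1{\lambda^2}\to0. \tag{8}$$

## Appendix A: The feature space

We prove Theorem 1. Any product of the signs $s_j$ equals a product of $r$ distinct signs $s_{j-1}s_j$, for some $0\le r\le M$. By Eq. (5), its mean is $u_r$. These products span all functions of one shot.

The shots are independent, so the response of a degree-$k$ readout is a linear combination of products $u_{j_1}\cdots u_{j_k}$ with $0\le j_l\le M$. The relation (6) is triangular and invertible. These products therefore span exactly $V_{M,k}$.

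Now expand a central moment of order $r\ge2$:

$$\mathbb E\prod_{l=1}^r(s_{j_l}-u_{j_l})=\sum_{A\subseteq\{1,\dots,r\}}(-1)^{r-|A|}\,\mathbb E\Big[\prod_{l\in A}s_{j_l}\Big]\prod_{l\notin A}u_{j_l}. \tag{A1}$$

The terms with $|A|\le1$ sum to $(-1)^{r-1}(r-1)u_{j_1}\cdots u_{j_r}$. Every other term is, up to sign, a product of at most $r-1$ of the $u_j$. By induction on $r$, the constant and the moments through order $r$ span precisely the same space as the products of at most $r$ of the $u_j$. ∎

## Appendix B: Lower bounds from sampling noise

For any readout $Y$ with response $f$, we have $\operatorname{err}(Y,g)\ge\sup|f-g|$. In proving lower bounds, we may assume that $\operatorname{err}(Y,g)\le B$. Then

$$\mathbb E_bY^2\le4B^2\quad\text{and}\quad|f|\le2B\qquad\text{for all }b\in[0,B]. \tag{B1}$$

### Hard targets

**Lemma 1.** *(a) Let $W$ be a space of real functions on an interval $I\subseteq[0,B]$, of dimension at most $D$. Some target has uniform distance at least $|I|/(2D)$ from $W$ on $I$.*

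*(b) Fix $0<\rho<B$. For each $H\ge1$, some target has uniform distance at least $c_\rho/H$ on $[B-\rho/2,B]$ from every function that is real on the real axis, and holomorphic and bounded by $e^H$ in $|b-B|<\rho$.*

*Proof.* (a) This is the usual width argument. Take $D+1$ points $b_i\in I$ with spacing $|I|/D$. There is a nonzero vector $(a_i)$ with $\sum_ia_if(b_i)=0$ for all $f\in W$. Set $g(b_i)=\operatorname{sign}(a_i)|I|/(2D)$, interpolate linearly, and extend by constants. Then $g$ is a target, and

$$\sum_ia_i(g-f)(b_i)=\frac{|I|}{2D}\sum_i|a_i|\qquad\text{for all }f\in W.$$

(b) On this interval, the function is within $e^H2^{-n}$ of its Taylor polynomial of degree $n$ at $B$. By (a), some target has distance at least $\rho/(4(n+1))$ from all polynomials of degree $n$. Take $n=\lceil C_\rho H\rceil$, with $C_\rho$ large enough that the Taylor error is at most half this distance. ∎

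### Responses at complex amplitudes

**Lemma 2.** *Fix $\eta>0$. Let $Y$ be a degree-$k$ readout with $\mathbb E_{b_*}Y^2\le4B^2$ for some $b_*\in[B/2,B]$. Its response, as a polynomial in $w$, satisfies*

$$|f(w)|\le N^{C_\eta k}\qquad\text{for all complex }|w|\le e^{-\eta}.$$

*The constant does not depend on $M$ or $b_*$.*

*Proof.* Modulo $2\pi$, the variable $\theta$ has density

$$\vartheta(w,\theta)=1+2\sum_{a\ge1}w^{a^2}\cos a\theta$$

with respect to $d\theta/2\pi$. At $w_*=e^{-2b_*^2}$ this is a periodized Gaussian, bounded below by a positive constant depending only on $B$. Define

$$\ell_w(\theta)=\frac{\vartheta(w,\theta)}{\vartheta(w_*,\theta)}-1 .$$

Write $\mathbb E_*$ for expectation at $b_*$. For $|w|\le e^{-\eta}$, we have $\mathbb E_*\ell_w=0$ and $|\ell_w|\le A_\eta$, for a constant $A_\eta$.

Let $\bar Y=\mathbb E[Y\mid\theta_1,\dots,\theta_N]$. By Eq. (5), this function is periodic and does not depend on $b$. It is a sum of functions of at most $k$ of the $\theta_n$, and $\mathbb E_*\bar Y^2\le4B^2$. For $0<w<1$, a change of measure gives

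$$f(w)=\mathbb E_*\Big[\bar Y\prod_{n=1}^N\big(1+\ell_w(\theta_n)\big)\Big]=\sum_{S\subseteq\{1,\dots,N\}}\mathbb E_*\Big[\bar Y\prod_{n\in S}\ell_w(\theta_n)\Big].$$

Both sides are holomorphic for $|w|<1$, so the identity holds there too.

Terms with $|S|>k$ vanish, because each summand of $\bar Y$ omits some variable in $S$. The products for distinct $S$ are orthogonal. Cauchy–Schwarz now gives

$$|f(w)|\le2B\Big(\sum_{j\le k}\binom NjA_\eta^{2j}\Big)^{1/2}\le2B\,(1+A_\eta^2N)^{k/2}\le N^{C_\eta k}.\qquad∎$$

### Proof of the lower bound in Theorem 2

By Theorem 1, responses lie in a space of dimension at most $kM^2+1$. Lemma 1(a) gives $\mathcal E\ge c/(kM^2)$.

Next, choose $\rho$ so that $\operatorname{Re}(2b^2)\ge\tau/2$ on the disc $|b-B|<\rho$. By (B1) and Lemma 2, the response is bounded there by $e^{Ck\ln N}$. Lemma 1(b) gives $\mathcal E\ge c/(k\ln N)$.

Finally, take $g(b)=b$, $b_0=B$ and $b_1=(1-h)B$, with $h=1/(2\sqrt N)$. The relative entropy of the law of $(\theta_1,\dots,\theta_N)$ at $b_1$ with respect to that at $b_0$ is

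$$N\Big[\frac{(1-h)^2-1}{2}-\ln(1-h)\Big]\le2Nh^2=\frac12 .$$

By Pinsker's inequality and data processing, the two laws of the records have total variation distance at most $1/2$. Every readout therefore satisfies

$$\mathbb E_{b_0}(Y-b_0)^2+\mathbb E_{b_1}(Y-b_1)^2\ge (Bh)^2/4,$$

so $\mathcal E\ge c/\sqrt N$. The three bounds together give the lower bound in Eq. (2), for every $k\ge1$. ∎

## Appendix C: Readouts of order one, two and three

### Two Müntz estimates

**Lemma 3.** *Let $0<\delta\le1$, let $R\ge1$ be an integer, and let $\Lambda$ be a finite set of integers greater than $R$ with*

$$\sum_{\lambda\in\Lambda}\frac{2}{\lambda+2R}\ge\tau+\delta .$$

*Then every target is within $C_\delta/R$ of $\operatorname{span}\{w^\lambda:\lambda\in\Lambda\}$, uniformly on $[0,B]$.*

*Proof.* Let $\mu$ be a real measure on $[0,\tau]$, of total variation at most 1, that annihilates every $e^{-\lambda t}$ with $\lambda\in\Lambda$. Its transform $F(z)=\int e^{-zt}d\mu(t)$ vanishes on $\Lambda$ and is bounded by $e^{\tau R}$ on $\operatorname{Re}z\ge-R$.

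Dividing by the Blaschke factors $(z-\lambda)/(z+\lambda+2R)$ preserves this bound. For $0\le\nu\le R$, it follows that

$$|F(\nu)|\le e^{\tau R}\prod_{\lambda\in\Lambda}\Big(1-\frac{2R}{\lambda+2R}\Big)\le e^{-\delta R}.$$

By Hahn–Banach, $w^\nu$ is within $e^{-\delta R}$ of the span.

Put $n=\lfloor\delta R/4\rfloor$. If $n=0$, the zero function suffices. Otherwise, the polynomial $p_n$ of Eq. (7) has monomial coefficients of absolute sum at most $C3^n$. Approximating each monomial gives total error at most $C/n+C3^ne^{-4n}\le C_\delta/R$. ∎

**Lemma 4.** *Fix $0\le t_0<\tau$ and $0<\delta<\tau-t_0$. There are $C,\rho>0$, depending only on $B,t_0,\delta$, with the following property. Let $R\ge1$ be an integer, and let $p$ be a polynomial whose set of exponents $\Lambda$ satisfies*

$$\sum_{\lambda\in\Lambda,\ \lambda>R}\frac2\lambda\le\tau-t_0-\delta .$$

*Then $|p(e^{-2b^2})|\le e^{CR}\max_{t_0\le t\le\tau}|p(e^{-t})|$ for all complex $b$ with $|b-B|<\rho$.*

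*Proof.* Translating $t$ preserves the exponents. We may therefore work on $[0,\ell]$, where $\ell=\tau-t_0$, and assume that $|p(e^{-t})|\le1$ there. It suffices to bound $p$ by $e^{CR}$ on a fixed complex neighbourhood of $e^{-\ell}$.

Put $S=\max_{[0,1]}|p|$, and define

$$h(t)=e^{-t}p(e^{-t})=\sum_{\nu\in\Lambda+1}a_\nu e^{-\nu t},\qquad A(z)=\sum_\nu\frac{a_\nu}{z-\nu},\qquad \mathcal B(z)=\prod_\nu\frac{z-\nu}{z+\nu}.$$

For real $y$, we have $|A(iy)|=|\int_0^\infty h(t)e^{iyt}dt|\le S$ and $|\mathcal B(iy)|=1$. The product $A\mathcal B$ has no poles in the closed right half-plane and vanishes at infinity. By the maximum principle, $|A\mathcal B|\le S$ there.

Choose $\gamma\in[\pi/3,\pi/2)$ with $(\ell-\delta)/\sin^2\gamma\le\ell-\delta/2$. On the rays $\arg z=\pm\gamma$, we have $|z-\nu|\ge\max\{\nu,|z|\}\sin\gamma$. Hence

$$\Big|\frac{z+\nu}{z-\nu}\Big|=\Big(1+\frac{4\nu\operatorname{Re}z}{|z-\nu|^2}\Big)^{1/2}\le\min\Big\{2,\ \exp\frac{2\operatorname{Re}z}{\nu\sin^2\gamma}\Big\}.$$

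Use the first bound for $\nu\le R+1$ and the second for the other exponents. On the rays, this gives

$$|A(z)|\le2^{R+1}S\,e^{(\ell-\delta/2)\operatorname{Re}z}.$$

Consider the sector

$$\Omega=\{t\in\mathbb C:\ (\operatorname{Re}t-\ell+\delta/4)\cos\gamma>|\operatorname{Im}t|\sin\gamma\}.$$

For $t\in\Omega$, the factor $e^{-zt}$ decays exponentially throughout $|\arg z|\le\gamma$. The residue theorem gives $h(t)=\frac1{2\pi i}\int e^{-zt}A(z)\,dz$ along the boundary of that region. The integrand is at most $2^{R+1}Se^{-|z|\delta\cos\gamma/4}$ in modulus. Thus $|h|\le C2^RS$ on $\Omega$.

The set $U=\{e^{-t}:t\in\Omega\}\cup\{0\}$ is a bounded domain. It contains a disc about the origin and the segment $[0,e^{-\ell+\delta/4})$. We have shown that $|wp(w)|\le C2^RS$ on $U$. Using the maximum principle near the origin, we obtain $|p|\le C2^RS$ on $U$.

It remains to bound $S$. If $S>1$, the maximum is attained on $Q=[0,e^{-\ell}]$. Since $|p|\le1$ on $J=[e^{-\ell},e^{-\ell+\delta/8}]$, the two-constants theorem gives $S\le(C2^RS)^{1-\omega}$. Therefore $S\le e^{CR}$, and $|p|\le e^{CR}$ on $U$. ∎

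### Lower bounds in Theorem 3

For $k=1$, the exponents of the response are squares. Apply Lemma 4 with $t_0=0$, $\delta=\tau/2$ and a constant $R$ such that $\sum_{a^2>R}2/a^2\le\tau/2$. By (B1), the responses are uniformly bounded on a fixed disc about $B$. Lemma 1(b) supplies one target that works for all $M$ and $N$. This proves part (a).

For $k=2$, fix $0<\kappa<B^2/K$. Choose $\eta,\delta>0$ with $2K\kappa<\tau-2\eta-\delta$. By Lemma 2 and Cauchy's estimate, the coefficient of $w^\nu$ in the response is at most $N^{2C_\eta}e^{\eta\nu}$ in modulus.

Let $d=\lceil C'L\rceil$, where $C'\ge2$ is sufficiently large in terms of $\eta$ and $B$. Let $p$ be the response truncated to degree $d$. Then

$$|f(e^{-t})-p(e^{-t})|\le e^{-\eta d/2}\qquad(t\ge2\eta). \tag{C1}$$

Indeed, if $L=M^2$, nothing is removed. If $L=\ln N$, the removed terms sum to at most $N^{2C_\eta}\sum_{\nu>d}e^{-\eta\nu}$.

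The exponents of $p$ lie in $\mathcal S\cap[0,d]$, and $|p(e^{-t})|\le2B+1$ on $[2\eta,\tau]$. For large $L$, Eq. (8) shows that Lemma 4 applies with $t_0=2\eta$ and $R=\lfloor de^{-\kappa\sqrt{\ln d}}\rfloor$. Shrink $\rho$, if necessary, so that $t\ge2\eta$ on $[B-\rho/2,B]$. Lemma 1(b) and (C1) then give

$$\mathcal E(M,2,N)\ge\frac{c_\kappa}{R}-e^{-\eta d/2}\ge\frac{c'_\kappa}{L}\,e^{\kappa\sqrt{\ln L}} .$$

Letting $\kappa\uparrow B^2/K$ proves the lower bound in Eq. (3). ∎

### Upper bounds for moment readouts

Let $k\in\{2,3\}$ and $1\le d\le M^2$. Suppose that $p\in V_{M,k}$ has degree at most $d$ and is bounded by $2B$ on $[e^{-\tau},1]$. We first realize $p$ with controlled noise, using three coefficient bounds.

1. The monomial coefficients of $p$ have absolute sum at most $C^d$.
2. By Eq. (6), each monomial is a combination of products of $k$ of the $u_j$, with absolute coefficient sum at most $3^d$.
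3. By (A1), each such product is an affine combination of exact means and central moments, with absolute coefficient sum bounded by an absolute constant.

An empirical central moment of order at most three is a fixed polynomial in at most seven sample means of signs. Its root-mean-square deviation from the exact moment is thus $O(N^{-1/2})$. Substituting empirical moments gives a moment readout $Y$ with

$$\big(\mathbb E_b(Y-p(w))^2\big)^{1/2}\le C^dN^{-1/2}. \tag{C2}$$

Take $d=\min\{M^2,\lfloor c\ln N\rfloor\}$, with $c\le1$ small enough that (C2) is at most $N^{-1/4}\le C/L$. For large $L$, we have $d\asymp L$. For bounded $L$, the zero readout suffices.

Every sum of $k$ squares up to $d$ is an exponent of $V_{M,k}$. A best approximation to a target from any subspace is bounded by $2B$. It therefore remains only to apply Lemma 3.

For $k=3$, let $\Lambda$ consist of the integers in $(R,d]$ that are congruent to 1 modulo 4. The sum in Lemma 3 is at least $\frac16\ln(d/R)-O(1)$. The lemma applies with $\delta=1$ and $R=\lfloor c'd\rfloor$, for a small constant $c'$. Hence $\mathcal E_{\rm cm}(M,3,N)\le C/L$.

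For $k=2$, fix $\kappa>B^2/K$. Take $R=\lfloor de^{-\kappa\sqrt{\ln d}}\rfloor$ and $\Lambda=\mathcal S\cap(R,d]$. By the two limits in Eq. (8), the sum in Lemma 3 tends to $2K\kappa>\tau$. Hence

$$\mathcal E_{\rm cm}(M,2,N)\le C_\kappa L^{-1}e^{\kappa\sqrt{\ln L}}.$$

Letting $\kappa\downarrow B^2/K$ completes the proof of Theorem 3. ∎

## Appendix D: An optimal readout for every degree

We prove the upper bound in Eq. (2). Appendix C covers $3\le k<8$, and the zero readout covers bounded $N$. Assume that $k\ge8$ and that $N$ is sufficiently large. Set

$$d=\min\Big\{M^2,\Big\lfloor\frac{\ln N}{100}\Big\rfloor\Big\},\qquad q=\min\Big\{\Big\lfloor\frac k8\Big\rfloor,\Big\lfloor\frac{\sqrt N}{d}\Big\rfloor\Big\},\qquad n=qd .$$

Then $n\le\sqrt N$ and $1/n\le C\big(1/(kL)+N^{-1/2}\big)$. It suffices to construct a readout of degree at most $8q$ with error at most $C/n$.

### Rewriting the approximating polynomial

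Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. For $0\le r<d$,

$$T_{jd+r}=T_r\,U_j(T_d)-T_{d-r}\,U_{j-1}(T_d).$$

To check this, note that $y_j=\cos((jd+r)\varphi)$ satisfies $y_{j+1}=2\cos(d\varphi)y_j-y_{j-1}$, with $y_0=\cos r\varphi$ and $y_{-1}=\cos((d-r)\varphi)$.

Using the coefficients in Eq. (7), define for $\mathbf z=(z_0,\dots,z_d)$

$$F(\mathbf z;y)=\sum_{\substack{j\ge0,\ 0\le r<d\\ jd+r\le n}}c_{jd+r}\big[z_rU_j(y)-z_{d-r}U_{j-1}(y)\big].$$

This function is linear in $\mathbf z$ and has degree at most $q$ in $y$. With $\mathbf T=(T_0,\dots,T_d)$, it satisfies

$$p_n(x)=F(\mathbf T(x);T_d(x)). \tag{D1}$$

Suppose that $y=\cos\psi\in\mathbb C$ is within distance $\rho$ of $[-1,1]$. Then $2\cosh(\operatorname{Im}\psi)=|y-1|+|y+1|\le2+2\rho$, so $|\operatorname{Im}\psi|\le\sqrt{2\rho}$. Since $U_j(\cos\psi)=\sum_{l=0}^je^{i(j-2l)\psi}$, we obtain

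$$|F(\mathbf z;y)|\le Cn^2\,\|\mathbf z\|_\infty\,e^{q\sqrt{2\rho}}. \tag{D2}$$

### Estimators of degree four

Write each exponent $\nu\le d$ as a sum of four squares and apply Eq. (6). This expresses $T_r(w)$, for $0\le r\le d$, as a polynomial of degree at most four in the $u_j$ with $j\le\sqrt d\le M$. Its coefficients have absolute sum at most $9^d$. Let $Z_r$ be the same polynomial in the sample means $\hat u_j$, and write $\mathbf Z=(Z_0,\dots,Z_d)$.

Put

$$\hat w=\hat u_1,\qquad \delta=Z_d-T_d(\hat w),\qquad \Delta=\max_{1\le j\le\sqrt d}|\hat u_j-u_j| .$$

We have $|T_d'|\le d^2$ on $[-1,1]$, and $5\cdot9^d\le N^{1/16}$ for large $N$. Therefore

$$\|\mathbf Z-\mathbf T(w)\|_\infty\le N^{1/16}\Delta,\qquad|\delta|\le N^{1/16}\Delta. \tag{D3}$$

Call the data *typical* if $\Delta\le N^{-3/16}$. For typical data, both quantities in (D3) are at most $N^{-1/8}$. For all data, they are at most $2N^{1/16}$.

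By Hoeffding's inequality, atypical data have probability at most $2d\,e^{-N^{5/8}/2}$. Since $17/32<5/8$, any random variable $W$ with $|W|\le\exp(5N^{17/32})$ satisfies

$$\mathbb E\big[W^2\,\mathbf 1_{\rm atypical}\big]\le1/N. \tag{D4}$$

### Direct substitution when $n\le N^{1/50}$

Take $Y=F(\mathbf Z;Z_d)$. Its degree is at most $4q+4\le8q$.

By (D2) and Cauchy's estimate on discs of radius $q^{-2}$, we have $|\partial_yF(\mathbf T(w);y)|\le Cn^4$ within distance $q^{-2}$ of $[-1,1]$. Here $N^{-1/8}\le q^{-2}$. For typical data, changing the two arguments of $F$ in turn gives

$$|Y-p_n(w)|\le Cn^2N^{-1/8}+Cn^4N^{-1/8}\le C/n .$$

For all data, (D2) gives $|Y-p_n(w)|\le\exp(5N^{17/32})$. Equations (D4) and (7) now give $\operatorname{err}(Y,g)\le C/n$.

### Degree compression when $n>N^{1/50}$

In this range, the preceding noise bound is too weak. We start instead from $p_n(\hat w)$, which is accurate but has degree $n$.

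For $\varphi,\varphi'\in[0,\pi]$, concavity of the sine gives

$$|\cos\varphi-\cos\varphi'|=2\sin\frac{\varphi+\varphi'}2\,\Big|\sin\frac{\varphi-\varphi'}2\Big|\ge\frac{\sin\varphi}{\pi}\,|\varphi-\varphi'| .$$

Since $\operatorname{Var}\hat w=(1-w^2)/N$, it follows that $\mathbb E(\arccos\hat w-\arccos w)^2\le\pi^2/N$. This also holds at $w=1$, where $\hat w=1$. By Eq. (7),

$$\operatorname{err}(p_n(\hat w),g)\le C/n+C/\sqrt N\le C/n. \tag{D5}$$

We now reproduce $p_n(\hat w)$ with a readout of degree $O(q)$. Define

$$\Phi(\zeta)=F\big(\mathbf T(\hat w);\,Z_d-\zeta\delta\big).$$

By (D1), $\Phi(1)=p_n(\hat w)$. Truncate the Taylor series of $\Phi$ at order $J=\lfloor q/d\rfloor$ and evaluate it at $\zeta=1$:

$$Y=\sum_{l=0}^{J}\frac{(-\delta)^l}{l!}\,\partial_y^lF\big(\mathbf T(\hat w);Z_d\big).$$

In the sample means, the $l$-th term has degree at most

$$l\max\{d,4\}+d+4(q-l)\le5q+d\le6q .$$

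The last step uses $q=n/d\ge d$, which holds for large $N$.

For $|\zeta|=2$, the point $Z_d-\zeta\delta=T_d(\hat w)+(1-\zeta)\delta$ is within $3|\delta|$ of $[-1,1]$. Also, $\|\mathbf T(\hat w)\|_\infty\le1$. Cauchy's estimate and (D2) give

$$|Y-p_n(\hat w)|\le2^{-J}\max_{|\zeta|=2}|\Phi(\zeta)|\le Cn^2\,2^{-J}e^{q\sqrt{6|\delta|}}. \tag{D6}$$

For typical data, the right side is at most

$$Cn^2\exp\Big(-\frac qd\ln2+3qN^{-1/16}\Big)\le Cn^2e^{-q/(2d)}\le\frac1n .$$

Here we used $d\le\ln N$ and $q/d\ge N^{1/50}/\ln^2N$. For all data, (D6) is at most $\exp(5N^{17/32})$, so (D4) applies. Together with (D5), this gives $\operatorname{err}(Y,g)\le C/n$ and completes the proof of Theorem 2. ∎

## Appendix E: The complete measurement record

We prove Theorem 4. Constants here may also depend on $\alpha$.

A moment readout of order $k$ is a linear combination of products of at most $k$ outcomes. Each product contains at most $k$ of the independent signs $\xi$, multiplied by a function of the parities of at most $k$ shots. Averaging over the $\xi$ gives

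$$\mathbb E_\beta[Y\mid\text{parities}]=\sum_{i+j\le k}v_1^iv_2^j\,Y_{ij},\qquad \mathbb E_\beta Y=\sum_{i+j\le k}v_1^iv_2^j\,f_{ij}(w). \tag{E1}$$

Each $Y_{ij}$ is a degree-$k$ parity readout that does not depend on $\beta$, and $f_{ij}\in V_{M,k}$ is its response.

### Targets that depend on the amplitude

Restrict to real $\beta=b$, so that $v_2=0$. The responses in (E1) lie in a fixed space of dimension at most $(k+1)(kM^2+1)$. Lemma 1(a) gives the bound $c/(kM)^2$.

For the second bound, assume (B1) as before, and put $\Psi(w,v)=\sum_{i\le k}v^if_{i0}(w)$. Fix $b_*\in[B/2,B]$ and let $v_*=\sin(4|\alpha|b_*)$. By (E1) and Jensen's inequality, the parity readout $\sum_iv_*^iY_{i0}$ has second moment at most $4B^2$ at $b_*$. Lemma 2 therefore gives

$$|\Psi(w,v_*)|\le N^{Ck}\qquad\text{for }|w|\le e^{-\tau/2}.$$

As $b_*$ varies, $v_*$ covers a fixed nondegenerate interval. The coefficient bound, applied in the variable $v$, yields $\sum_i|f_{i0}(w)|\le N^{Ck}$ on the same disc.

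The response $\Psi(e^{-2b^2},\sin(4|\alpha|b))$ is thus bounded by $N^{Ck}$ on a fixed complex disc about $b=B$. Lemma 1(b) gives the bound $c/(k\ln N)$. For fixed $k\ge3$, the parity readout of Appendix C matches these two bounds. This proves part (a).

### Targets that depend on the phase

On the circle $|\beta|=B$, the variable $w$ is constant. By (E1), every response restricted to the circle lies in the span of the $D_k$ functions $v_1^iv_2^j$. This space does not depend on $M$ or $N$.

Choose $D_k+1$ equally spaced points $\beta_l$ on the circle, and a nonzero real vector $(a_l)$ with $\sum_la_lf(\beta_l)=0$ throughout this space. Put $h=B\sin(\pi/(D_k+1))$. The points are at least $2h$ apart, so the values $g(\beta_l)=h\operatorname{sign}(a_l)$ extend to a 1-Lipschitz function on the disc bounded by $h$.

For every response $f$, we have $\sum_la_l(g-f)(\beta_l)=h\sum_l|a_l|$. The error is therefore at least $h$, which proves part (b). ∎
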